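# Minimaxity of Batch-Normalized Bayesian Neural Networks: Thresholds in Batch Size and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $p$-dimensional normal location model, Coulson and Wells showed that a ReLU network with Gaussian weights of fixed scale does not induce a minimax Bayes rule, and they restored minimaxity with a hyperprior. We show that batch normalization can replace the hyperprior, and we prove limits on when it does. Our networks standardize each hidden unit against a fixed reference batch of $B$ inputs, with no stabilizing constant. The batch and the query input are assumed affinely independent.

Every such network, of any fixed depth, widths and scales, induces a minimax admissible rule once $p$ is large enough. With one hidden layer, $p\ge B+3$ is necessary. For orthonormal inputs, a single hidden unit with a large output scale attains this bound once the prior's atom at zero is removed.

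For one hidden layer of width $n\to\infty$, scaled so that the output has order one, minimaxity has a sharp threshold at $p\sim (B-3)\log n/(1-\log 2)$ if $B\ge4$, and at $p\sim 2\log\log n/(1-\log 2)$ if $B=3$. If $B=2$, the inputs are orthonormal and the normalized output scale exceeds an explicit constant, then all sufficiently wide networks of this kind are minimax for every $p\ge5$. For $B\ge4$ the lower bound in $n$ holds at every fixed depth and every scale. The positive results extend to Kullback–Leibler prediction.

## 1 Introduction

A Bayesian neural network (BNN) turns a prior on weights into a prior on outputs, and the architecture decides what that prior looks like. In a plain ReLU network with Gaussian weights, the output is a normal scale mixture with stretched exponential tails [20]. Coulson and Wells [5] used this law as a prior for a normal mean and proved that its Bayes rule is not minimax. They then gave the effective output variance a $\operatorname{BetaPrime}(1,p/2-2)$ law and obtained a minimax admissible rule for $p\ge5$. Their construction couples the layer scales to the hidden units so that the architecture cancels, and the resulting prior is one of Strawderman's [15].

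This raises the question of whether a network in common use can be exactly minimax with independent Gaussian weights and no hyperprior. We show that it can, using batch normalization [10] with statistics from a fixed reference batch [9]. A unit standardized against $B$ other inputs is essentially a Student variable with $B-1$ degrees of freedom. When $B=p-3$, its square has the same tail exponent as the hyperprior of [5].

Heavy tails alone do not decide the question. In a wide layer with $B\ge3$, the output variance concentrates, and the tail can carry too little mass to protect the Bayes rule. Our main result locates the transition. For one hidden layer of large width $n$, with the scalings in Theorem 3.2, the critical output dimension is as follows.

| Batch size | Critical output dimension |
|---|---|
| $B=2$, orthonormal inputs | exactly $5$ |
| $B=3$ | $(2+o(1))\log\log n/(1-\log2)$ |
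| $B\ge4$ | $(B-3+o(1))\log n/(1-\log2)$ |

Thus width, which affects only lower-order terms in [5], here decides minimaxity.

The closest earlier results concern prescribed mixing densities. Fourdrinier, Strawderman and Wells [6] proved minimaxity for suitably scaled multivariate Student priors. The infinite-width limit of our networks with $B=2$ is such a prior, and we use their integration-by-parts method. Maruyama and Matsuda [12] proved minimaxity under the half-Cauchy prior for $p\ge7$. Their family contains the continuous part of our one-unit prior at one particular scale, where their general condition requires $3p\ge7B+17$. We reach the optimal range $p\ge B+3$ by enlarging the scale, a device also used in [2, 6].

On the network side, Summers and Dinneen [17] observed that normalized activations are bounded in training but not at inference. Wide limits are studied in [19], a Bayesian interpretation of minibatch noise in [18], and Stein shrinkage of the batch statistics in [11]. We know of no earlier result on minimaxity of the Bayes rule induced by a batch-normalized network.

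Section 2 gives the lower bounds, Section 3 the minimax networks, and Section 4 the extension to predictive densities. The main text outlines the arguments, and the Supplementary Material contains complete proofs.

### 1.1 Notation

We write $x_+=\max(x,0)$ and $J(x)=x-1-\log x$. The letter $G$ denotes a standard normal variable. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

### 1.2 Decision problem

We observe $Y\sim N_p(\theta,I_p)$ and use the risk $R(\theta,\delta)=\mathbb E_\theta\|\delta(Y)-\theta\|^2$. The minimax risk is $p$. All our priors have the form
$$\theta\mid V\sim N_p(0,VI_p)\tag{1}$$
for a random variable $V\ge0$. Put $\kappa=1/(1+V)$ and $r=\|y\|$. Let $m$ be the marginal density of $Y$, and let $\mathbb E_y,\mathbb P_y$ refer to the posterior given $Y=y$.

The Bayes rule is $\delta(y)=(1-\mathbb E_y\kappa)y$. It is the almost everywhere unique minimizer of a finite Bayes risk, so it is admissible. Stein's identity [14] gives $R(\theta,\delta)-p=\mathbb E_\theta D(Y)$, where
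$$D(y)=\frac{4\Delta\sqrt m}{\sqrt m}=r^2\{2\mathbb E_y\kappa^2-(\mathbb E_y\kappa)^2\}-2p\,\mathbb E_y\kappa.\tag{2}$$
We say that *Stein's condition* holds if $D\le0$ everywhere. The Bayes rule is then minimax and admissible. Since $\kappa\le1$, we always have $D(y)\le0$ for $r^2\le p$.

### 1.3 Prior

Fix a query $x_0$ and a reference batch $x_1,\dots,x_B$, with $B\ge2$. **Throughout, these $B+1$ vectors are affinely independent.** The network has depth $d\ge2$, hidden widths $n_1,\dots,n_{d-1}$ and output dimension $p$. The weights $[W_\ell]_{jk}\sim N(0,\sigma_\ell^2)$ are independent, with fixed scales.

Starting from $h_0^i=x_i$, define for $1\le\ell<d$ and $0\le i\le B$
$$z_\ell^i=W_\ell h_{\ell-1}^i,\qquad h^i_{\ell j}=\left(\frac{z^i_{\ell j}-\bar z_{\ell j}}{s_{\ell j}}\right)_+,$$
where
$$\bar z_{\ell j}=\frac1B\sum_{i=1}^Bz^i_{\ell j},\qquad s^2_{\ell j}=\frac1B\sum_{i=1}^B(z^i_{\ell j}-\bar z_{\ell j})^2 .$$
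The query does not enter these statistics. The *network prior* is the law of $\theta=W_dh^0_{d-1}$. The hidden scales cancel, and we write $\sigma=\sigma_d$.

This prior has an atom at zero, which we keep unless stated otherwise. Its *continuous part*, the convention of [5], is the law conditioned on $\theta\ne0$.

**Lemma 1.1.** *The network is almost surely well defined, and its prior has the form (1) with $V=\sigma^2S$ and $S=\|h^0_{d-1}\|^2$. If $d=2$ and $n_1=n$, then $S=\xi_1+\dots+\xi_n$, where the $\xi_j$ are i.i.d. and, for some $c_0>0$,*
$$\mathbb P(\xi_j>t)\sim c_0t^{-a},\qquad a:=(B-1)/2.$$
*If the inputs are also orthonormal, then $\xi_j\overset d=(B+1)G_+^2/\chi^2_{B-1}$, with independent numerator and denominator.*

## 2 Batch-normalized networks with small output dimension are not minimax

We first record a moment obstruction. It follows from the information-inequality method of Stein [13], and the conclusion $p\ge5$ is due to Strawderman [16].

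**Lemma 2.1.** *If the Bayes rule for (1) is minimax, then $p\ge5$ and $\mathbb EV^{(p-4)/2}=\infty$.*

**Theorem 2.2.** *If $d=2$ and $p\le B+2$, then neither the network prior nor its continuous part induces a minimax rule, for any width or scale.*

The second obstruction applies even when the tail is heavy enough. Define
$$p_n=\frac{2\log\log n}{1-\log2}\quad(B=3),\qquad p_n=\frac{(B-3)\log n}{1-\log2}\quad(B\ge4).$$

**Theorem 2.3.** *Fix the inputs, the depth and $\gamma\in(0,1)$, and let every hidden layer have width $n$. Assume that $B\ge4$, or that $B=3$ and $d=2$. There is an $N$ such that the Bayes rule is not minimax whenever $n\ge N$, $p\le(1-\gamma)p_n$ and $\sigma>0$.*

The proof shows that $1+V$ stays near a constant $\bar u$, outside an event of probability $O(e^{-p_nJ(2)/2})$. Shrinkage by the fixed fraction $1/\bar u$ becomes harmful once $r^2>2p\bar u$. At that radius, the likelihood favors a larger variance by a factor of at most $e^{pJ(2)/2}$. When $p\le(1-\gamma)p_n$, this is too little to move the posterior. This is the source of the constant $J(2)=1-\log2$.

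## 3 Examples of fixed-scale networks that induce minimax Bayes rules

We begin with arbitrary architectures.

**Theorem 3.1.** *Fix the inputs, the depth, the hidden widths and a compact set $\Sigma\subset(0,\infty)$. There is a $p_0$ such that the network prior satisfies Stein's condition for all $p\ge p_0$ and $\sigma\in\Sigma$.*

Normalization makes $S$ a semialgebraic function of the directions of the weight vectors. A theorem on volumes of such families [3, 4] then shows that the tail of $S$ is regularly varying. In high dimension this makes the posterior of $1+V$ concentrate near $r^2/p$, uniformly over $r^2\ge p$, which is enough.

Our main theorem shows that Theorem 2.3 is sharp for one hidden layer. Let $b_n=n^2$, $n\log n$ or $n$, according as $B=2$, $B=3$ or $B\ge4$. This is the order of $S$.

**Theorem 3.2.** *Fix the inputs, and let $d=2$, $n_1=n$ and $\sigma^2=\tau/b_n$.*

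1. *Let $B\ge3$ and $\gamma>0$, and let $\mathcal T\subset(0,\infty)$ be compact. There is an $N$ such that the network prior satisfies Stein's condition whenever $n\ge N$, $\tau\in\mathcal T$ and $p\ge(1+\gamma)p_n$.*
2. *Let $B=2$, let the inputs be orthonormal, and let $\mathcal T\subset(2\pi,\infty)$ be compact. There is an $N$ such that the network prior satisfies Stein's condition whenever $n\ge N$, $\tau\in\mathcal T$ and $p\ge5$.*

In part 1, a single unusually large unit supplies the extra variance. Above the threshold, the posterior switches to this explanation before $r^2$ reaches $2p\bar u$. In part 2, the sum $S$ is a stable variable times a concentrated factor.

Both parts give exact minimaxity at finite width. Part 2 covers the whole range $p\ge5$ of [5], with no hyperprior and with the atom retained.

The bound in Theorem 2.2 is also attained, for every batch size.

**Theorem 3.3.** *Let $d=2$ and $n_1=1$, with orthonormal inputs. If $p\ge B+3$, there is a $\sigma_0$ such that the continuous part of the network prior satisfies Stein's condition for every $\sigma\ge\sigma_0$.*

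For large $r$, the proof uses integration by parts. For bounded $r$, it passes to the limit $\sigma\to\infty$ and uses a comparison argument for a Riccati equation.

Implementations usually replace $s_{\ell j}$ by $(s_{\ell j}^2+\varepsilon)^{1/2}$. Then $V$ has all moments, so Lemma 2.1 rules out exact minimaxity. For one hidden layer, the excess risk vanishes with $\varepsilon$.

**Proposition 3.4.** *Fix a network with $d=2$ whose prior satisfies Stein's condition. Let $\delta_\varepsilon$ be the Bayes rule with stabilizing constant $\varepsilon$. As $\varepsilon\downarrow0$, we have $R(\theta,\delta_\varepsilon)\to R(\theta,\delta_0)$ for every $\theta$, and $\sup_\theta R(\theta,\delta_\varepsilon)\to p$.*

## 4 Minimax and admissible predictive densities

Suppose that we observe a draw from $N_p(\theta,v_xI_p)$ and estimate the density of an independent draw from $N_p(\theta,v_yI_p)$ under Kullback–Leibler loss.

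**Theorem 4.1.** *Fix $v_x,v_y>0$. Under the hypotheses of Theorem 3.1, 3.2 or 3.3, the Bayes predictive density is minimax and admissible. Here $p_0$, $N$ and $\sigma_0$ may depend on $v_x,v_y$, and the interval $(2\pi,\infty)$ is replaced by $(2\pi v_x,\infty)$.*

A change of noise variance amounts to a change of $\sigma$. The uniformity in Section 3 therefore allows us to apply the criterion of George, Liang and Xu [8].

## 5 Conclusion

Normalization against a reference batch can make a finite Gaussian ReLU network exactly minimax. The output dimension it needs depends on batch size and width, and for one wide hidden layer we have found that dependence to leading order.

We have not shown that Theorem 2.3 is sharp for $d\ge3$, and the dimension $p_0$ in Theorem 3.1 is not explicit. For $B\ge3$, we have attained the boundary $p=B+3$ only with one hidden unit and without the atom. The largest width that attains it remains to be determined.

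# Supplementary Material

## S1 Proofs of Section 1

### S1.1 Proof of Lemma 1.1

If the batch vectors entering a layer are not all equal, then every $s_{\ell j}$ is almost surely positive. Each unit is then positive at one batch point and zero at another, so the outgoing batch vectors are not all equal either. Induction shows that the network is well defined. Conditioning on the hidden layers gives (1).

Let $\mathcal K$ be the set of positive semidefinite $(B+1)\times(B+1)$ matrices that are positive definite on $\mathbf 1^\perp$. By affine independence, it contains the Gram matrix of the inputs. Consider one unit with preactivations $z\sim N(0,K)$, where $K\in\mathcal K$.

The centered batch vector $\zeta=(z^i-\bar z)_{i=1}^B$ is a nondegenerate Gaussian in dimension $B-1$, and $s=\|\zeta\|/\sqrt B$. Gaussian regression gives $z^0-\bar z=\langle\lambda,\zeta\rangle+\omega G$, with $\omega>0$ and $G$ independent of $\zeta$. Hence
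$$\left|\frac{z^0-\bar z}{s}-\frac{\omega G}{s}\right|\le\sqrt B\,\|\lambda\|.\tag{S1}$$
The ratio $\mathbb P(s<u)/u^{B-1}$ is bounded and has a positive limit as $u\downarrow0$. Dominated convergence gives $\mathbb P(\omega G/s>t)\sim ct^{-(B-1)}$, and (S1) yields the stated tail. The same argument gives $\mathbb P(\xi>t)\le Ct^{-a}$ locally uniformly in $K\in\mathcal K$.

For orthonormal inputs we may take the $z^i$ to be independent standard normals. Then $z^0-\bar z\sim N(0,1+1/B)$ is independent of $Bs^2\sim\chi^2_{B-1}$. ∎

## S2 Proofs of Section 2

### S2.1 Proof of Lemma 2.1 and Theorem 2.2

Put $F(\theta)=\mathbb E_\theta\log m(Y)$ and $u=e^{F/2}$. The first two derivatives of $\log m$ grow at most polynomially, and $D=\|\nabla\log m\|^2+2\Delta\log m$. Minimaxity and Jensen's inequality give
$$0\ge\mathbb E_\theta D(Y)\ge\|\nabla F\|^2+2\Delta F=4\Delta u/u.$$
Jensen's inequality also gives $u(\theta)^2\le m_2(\theta):=\mathbb E_\theta m(Y)$. Here $m_2$ is the density of the mixture $N_p(0,(2+V)I_p)$.

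If $p\le2$, the positive superharmonic function $u$ is constant, which contradicts the integrability of $m_2$. If $p\ge3$, the minimum principle gives $u(\theta)\ge c\|\theta\|^{2-p}$ for $\|\theta\|\ge1$. Thus
$$\int_{\|\theta\|\ge1}\|\theta\|^{p-4}m_2(\theta)\,d\theta=\infty.$$
This forces $p\ge5$ and $\mathbb EV^{(p-4)/2}=\infty$.

For Theorem 2.2, if $5\le p\le B+2$ then $(p-4)/2<a$. That moment is finite by Lemma 1.1, with or without conditioning on $V>0$. ∎

### S2.2 The variance of a wide network

Put $L=\log\log n$ if $B=3$, and $L=(a-1)\log n$ if $B\ge4$. Then
$$p_n=2L/J(2),\qquad nb_n^{-a}=e^{-L}.$$

**Lemma S2.1.** *Under the assumptions of Theorem 2.3, there is a constant $\mu>0$ with the following properties. Put $\bar u=1+\sigma^2\mu b_n$ and $U=(1+V)/\bar u$. Fix $\eta\in(0,1)$. For large $n$, uniformly in $\sigma$,*

*(a) $\mathbb P(|U-1|>\eta)\le Ce^{-L}$.*

*If $d=2$ and $\sigma^2b_n$ lies in a fixed compact subset of $(0,\infty)$, then also*

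*(b) $\mathbb P(U>s)\le Ce^{-L}s^{-a}$ for $s\ge1+\eta$;*

*(c) $\mathbb P(U\le1-\eta)\le e^{-c\log^2n}$;*

*(d) $\mathbb P\{(1+\eta)s\le U\le(1+2\eta)s\}\ge ce^{-L}s^{-a}\,\mathbb P(U\le s)$ for $s>0$.*

*Proof.* The variable $U$ lies between $1$ and $T=S/(\mu b_n)$, so it suffices to prove (a)–(c) for $T$.

*Step 1: a bound of Fuk–Nagaev type [7].* Let $\zeta_j\ge0$ be i.i.d. with $\mathbb P(\zeta_j>t)\le C_0t^{-a}$, where $a\ge3/2$. Then for large $n$,
$$\mathbb P\Big(\Big|\sum_{j\le n}\zeta_j-n\mathbb E\zeta_1\Big|>u\Big)\le Cnu^{-a}\qquad(u\ge\eta n),\tag{S2}$$
with constants depending only on $C_0,a,\eta$.

To see this, replace each $\zeta_j$ by $\min(\zeta_j,b)$, where $b=u/(4a)$. The sum changes with probability at most $Cnu^{-a}$. Its mean changes by at most $Cnu^{1-a}\le u/2$, and its new variance $v$ is at most $Cnu^{1/2}\le Cu^{3/2}$. For independent centered summands bounded by $b$, Bennett's inequality [1] bounds the probability of a deviation larger than $z$ by $2\{ev/(zb)\}^{z/b}$. At $z=u/2$ this is at most $Cu^{-a}$.

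*Step 2: (a)–(c) for $d=2$.* If $B\ge4$, take $\mu=\mathbb E\xi_1$. Then (b) follows from (S2).

If $B=3$, take $\mu=c_0$ and put $u=s\mu b_n$. Uniformly in $s\ge1+\eta$,
$$n\mathbb E\min(\xi_1,u)=(1+o(1))\,\mu b_n\Big(1+\frac{\log s}{\log n}\Big)\le\frac u{1+\eta/2},\qquad n\mathbb E\min(\xi_1,u)^2\le Cnu.$$
Truncation and Chebyshev's inequality give $\mathbb P(S>u)\le Cn/u$, which is (b).

As $\lambda\downarrow0$, the quantity $\mathbb E(1-e^{-\lambda\xi_1})$ is asymptotic to $\mu\lambda$ if $B\ge4$, and to $\mu\lambda\log(1/\lambda)$ if $B=3$. With $\lambda=\log^2n/(\mu b_n)$,
$$\mathbb P(T\le1-\eta)\le\exp\{(1-\eta)\log^2n-n\mathbb E(1-e^{-\lambda\xi_1})\}=e^{-(\eta+o(1))\log^2n}.$$
This proves (c), and hence (a).

*Step 3: (d).* Write $U=1/\bar u+\sum_j\xi_j'$, where $\xi'_j=\sigma^2\xi_j/\bar u$. We may assume $s\ge1/\bar u\ge c$, since otherwise the right side of (d) vanishes. Let
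$$A_j=\{U-\xi_j'\le s,\ (1+\eta)s\le U\le(1+2\eta)s\}.$$
Given a value $U-\xi'_j\le s$, this event asks $\xi'_j$ to lie in an interval of length $\eta s$ inside $[\eta s,3s]$. By Lemma 1.1,
$$\mathbb P(A_j)\ge c(b_ns)^{-a}\,\mathbb P(U\le s).$$
On $A_j$ we have $\xi_j'\ge\eta s$ and $U\le3s$. So at most $3/\eta$ of these events occur together, and summing over $j$ gives (d).

*Step 4: (a) for $B\ge4$ and any depth.* Let $h(z)\in[0,\infty)^{B+1}$ be the activations of a unit with preactivations $z$. For $K\in\mathcal K$, set
$$\Psi(K)=\mathbb E[h(z)h(z)^\top],\qquad z\sim N(0,K).$$
The batch coordinates of $h$ are at most $\sqrt B$. By Section S1.1, every entry of $hh^\top$ has tail at most $Ct^{-a}$, locally uniformly in $K$. Since $a>1$, uniform integrability makes $\Psi$ continuous.

Moreover, $\Psi(K)$ is positive definite. If $\langle v,h(z)\rangle=0$ almost surely, then by continuity it vanishes for every $z$ with nonconstant batch part. Letting $z^0\to\infty$ gives $v_0=0$. Taking $z$ to be the $i$th coordinate vector then gives $v_i=0$.

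Let $K_0=\bar K_0$ be the input Gram matrix, and put
$$K_\ell=n^{-1}\big(\langle h^i_\ell,h^k_\ell\rangle\big)_{i,k},\qquad\bar K_\ell=\Psi(\bar K_{\ell-1}).$$
Given the earlier layers, $K_\ell$ is an average of $n$ independent copies of $h(z)h(z)^\top$ with $z\sim N(0,K_{\ell-1})$. Apply (S2) entrywise on the event that $K_{\ell-1}$ is near $\bar K_{\ell-1}$. By continuity of $\Psi$ and induction,
$$\mathbb P(\|K_\ell-\bar K_\ell\|>\eta)\le C_\eta n^{1-a}\qquad\text{for every }\eta>0.$$
Since $S/n=(K_{d-1})_{00}$, statement (a) holds with $\mu=(\bar K_{d-1})_{00}$. ∎

### S2.3 Proof of Theorem 2.3

By assumption, $pJ(2)\le2(1-\gamma)L$. Put $q=2p+\gamma L\le15L$ and $\eta=\gamma/180$. Choose $\theta$ with $\|\theta\|^2+p=q\bar u$. Let $\rho=\|Y\|^2/\bar u$ and $\mathcal E=\{|\rho-q|\le\eta q\}$. The Chernoff bound for a noncentral chi-square variable gives
$$\mathbb P_\theta(\mathcal E^c)\le2e^{-cL\bar u}.$$

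On $\mathcal E$ we have $2p\le\rho\le2p+5\gamma L/4$. The likelihood of $U=u$, relative to $U=1$, is $u^{-p/2}e^{\rho(1-1/u)/2}$. For $|u-1|\le\eta$ it is at least $e^{-15\eta L}$. Because $J'\le1$, its maximum is
$$e^{pJ(\rho/p)/2}\le e^{\{pJ(2)+\rho-2p\}/2}\le e^{(1-3\gamma/8)L}.$$
Lemma S2.1(a) therefore gives $\mathbb P_y(U>1+\eta)\le Ce^{-\gamma L/4}$ on $\mathcal E$. For large $n$ it follows that $\bar u\,\mathbb E_y\kappa\ge1-2\eta$, and so
$$r^2\mathbb E_y\kappa-2p\ge(1-3\eta)q-2p\ge3\gamma L/4.$$

By (2), $D\ge\mathbb E_y\kappa\,(r^2\mathbb E_y\kappa-2p)$. Thus $D\ge\gamma L/(2\bar u)$ on $\mathcal E$, and $D\ge-2p$ everywhere. Hence
$$R(\theta,\delta)-p\ge\frac{\gamma L}{2\bar u}\big(1-2e^{-cL\bar u}\big)-4pe^{-cL\bar u}.$$
Since $p\le7L$, this is positive for large $L$, uniformly in $\bar u\ge1$. ∎

## S3 Proofs of Section 3

### S3.1 Criteria for Stein's condition

Put $X=r^2\kappa/p$. The posterior is the prior reweighted by $\ell(X)=e^{-pJ(X)/2}$. Using $-(\mathbb E_yX)^2\le\beta^2-2\beta\,\mathbb E_yX$ in (2), we obtain for every $\beta$
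$$r^2D/p^2\le2\,\mathbb E_y[(X-1)(X-\beta)]-\beta(2-\beta).\tag{S3}$$
In fixed dimension we use $w=r^2/2$, $Z=w\kappa$ and $M_j=\mathbb E_yZ^j$ instead. Then
$$\Phi:=wD/2=2M_2-M_1^2-pM_1.\tag{S4}$$

**Lemma S3.1.** *Suppose that*
$$\mathbb P(1+V\ge t/\lambda)\le A\lambda^A\,\mathbb P(t\le1+V\le1.1t)\qquad\text{for all }t,\lambda\ge1.$$
*Then Stein's condition holds for all $p\ge p_0(A)$.*

*Proof.* We may assume $t=r^2/p\ge1$. Let $P>0$ be the prior probability of $1/1.1\le X\le1$. On this event $J(X)\le0.005$.

The event $X\le1/2$ has prior probability at most $AP$, and $J(X)\ge0.19$ on it. For $j\ge1$, the event $1.5j\le X<1.5(j+1)$ has prior probability at most $A(3j)^AP$, and $J(X)\ge0.09j$ on it. Therefore
$$\mathbb E_y(X-1)^2\le\frac14+Ae^{-0.09p}+A\sum_{j\ge1}(3j)^{A+2}e^{-0.04jp}.$$
For large $p$ this is at most $1/2$. Now apply (S3) with $\beta=1$. ∎

### S3.2 Proof of Theorem 3.1

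*Step 1: $S$ has support $[0,\infty)$.* The function $S$ is continuous on the open set of weights where all $s_{\ell j}>0$. So every value it takes there belongs to its support.

By affine independence, there is a vector $v_\lambda$, continuous in $\lambda\in\mathbb R$, for which $\langle v_\lambda,x_i-x_B\rangle$ equals $\lambda$ for $i=0$, equals $1$ for $i=1$, and vanishes otherwise. Let every row of $W_1$ be $v_\lambda$, and let all later hidden weights equal $1$. The batch activations do not depend on $\lambda$, and all $s_{\ell j}$ are positive. Moreover, $S=0$ for $\lambda\le0$, and $S\to\infty$ as $\lambda\to\infty$. Thus $S$ takes every value in $[0,\infty)$.

*Step 2: the tail of $S$.* The function $S$ is semialgebraic, and it is unchanged when a row of a hidden weight matrix is multiplied by a positive number. We may therefore take the rows to be uniform on unit balls. Then $\mathbb P(S>t)$ is a constant times the volume of a member of a bounded semialgebraic family indexed by $t$.

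By the theorem of Comte, Lion and Rolin ([4]; see also [3, Theorem 1.3]), such a volume is a polynomial in globally subanalytic functions of $t$ and logarithms of positive such functions. A globally subanalytic function of one variable has a convergent Puiseux expansion at infinity. So for large $t$, $\mathbb P(S>t)$ is a polynomial in $\log t$ whose coefficients are convergent Puiseux series. It is positive and tends to zero. Hence
$$\mathbb P(S>t)\sim ct^{-\alpha}(\log t)^k$$
for some $c,\alpha>0$ and some integer $k\ge0$.

*Step 3.* Use Step 1 for bounded $t$ and Step 2 for large $t$. Uniformly in $t\ge1$ and $\sigma\in\Sigma$,
$$\mathbb P(1+V\ge t)\asymp\mathbb P(t\le1+V\le1.1t)\asymp t^{-\alpha}(1+\log t)^k.$$
Lemma S3.1 now applies. ∎

### S3.3 Proof of Theorem 3.2, part 1

Suppose that $D(y)>0$ along a sequence with $n\to\infty$, $\tau\in\mathcal T$ and $p\ge(1+\gamma)p_n$. Then $p\to\infty$. In the notation of Lemma S2.1, put $t=r^2/(p\bar u)$, so that $X=t/U$. Since $r^2>p$ and $\bar u$ is bounded, we may assume that $t\to t_*\in(0,\infty]$.

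Choose $\beta_0\in(1,2)$ with $(1+\gamma)J(\beta_0)>J(2)$. Then
$$pJ(\beta_0)/2-L\ge cp.\tag{S5}$$
Let $\beta=\min(t_*,\beta_0)$. We show that, for every small $\eta>0$,
$$\mathbb P_y\{X<\min(1,\beta)-\eta\}\to0,\tag{S6}$$
$$\mathbb E_y[X^2;\ X>\max(1,\beta)+\eta]\to0.\tag{S7}$$
These imply $\limsup\mathbb E_y[(X-1)(X-\beta)]\le0$. Since $0<\beta<2$, (S3) then gives $D(y)<0$ eventually, a contradiction.

*The posterior denominator.* Let $\mathcal N=\mathbb E\,\ell(X)$, where the expectation is under the prior. If $t_*<\infty$, Lemma S2.1(a) gives
$$\mathcal N\ge e^{-pJ(t_*)/2-o(p)}.\tag{S8}$$
Next apply Lemma S2.1(d) with a parameter $\eta'$ and $s=(1+\eta')t$. On the event there, $(1+2\eta')^{-2}\le X\le1$. Also $\mathbb P(U\le s)\ge\mathbb P(U\le t)$, and $\mathbb P(U\le s)\to1$ if $t_*\ge1$. Since $\eta'$ is arbitrary,
$$\mathcal N\ge e^{-L-o(p)}\,t^{-a}\times\begin{cases}\mathbb P(U\le t),&t_*<1,\\ 1,&t_*\ge1.\end{cases}\tag{S9}$$
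We also use that, for fixed $x_*>1$ and large $p$, the function $x^2\ell(x)$ decreases on $[x_*,\infty)$.

*Case $t_*<1$.* On the event in (S6), $\ell(X)\le e^{-pJ(t_*-\eta)/2}$. So (S8) proves (S6).

The event in (S7) implies $U\le t$. The numerator of (S7) is therefore at most $e^{-2c_1p}\,\mathbb P(U\le t)$ for some $c_1>0$. Dividing by (S9), or by (S8) and using Lemma S2.1(c), bounds (S7) by
$$\min\{e^{L-c_1p},\ e^{Cp-c\log^2n}\}.$$
The first term tends to zero when $p\ge(\log n)^{3/2}$, and the second does otherwise.

*Case $t_*\ge1$.* The event in (S6) is $U>t/(1-\eta)$. By Lemma S2.1(b), its numerator is at most $Ce^{-L}t^{-a}e^{-pJ(1-\eta)/2}$. So (S9) proves (S6).

If $t_*\le\beta_0$, the numerator of (S7) is at most $Ce^{-pJ(t_*+\eta)/2}$, and (S8) applies.

If $t_*>\beta_0$, note that Lemma S2.1(b) implies $\mathbb P(X\le x)\le C(x/t)^a$ for all $x>0$. By convexity of $J$, the numerator of (S7) is at most
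$$Ct^{-a}\sum_{j\ge0}(\beta_0+j+1)^{a+2}\,\ell(\beta_0+j)\le Ct^{-a}e^{-pJ(\beta_0)/2}.$$
Now (S9) and (S5) prove (S7). ∎

### S3.4 Proof of Theorem 3.2, part 2

The variable $\Lambda=1/\chi^2_1$ has Laplace transform $e^{-\sqrt{2s}}$. Conditioning on the numerators in Lemma 1.1 therefore gives
$$V\overset d=A_n\Lambda,\qquad A_n=3\tau\Big(\frac1n\sum_{j\le n}(G_j)_+\Big)^2,$$
with $A_n$ and $\Lambda$ independent. Here $A_n/\tau\to3/(2\pi)$ in every $L^q$, $q<\infty$. Uniformly in large $n$, $\tau\in\mathcal T$ and $t\ge1$,
$$\mathbb P(1+V\ge t)\asymp\mathbb P(t\le1+V\le1.1t)\asymp t^{-1/2}.$$
So Lemma S3.1 covers all but finitely many $p$.

Fix $p\ge5$, and suppose that $\Phi>0$ along a sequence with $n\to\infty$. We may assume that $\tau$ converges, so that $A_n\to A>3$, and that $w\to w_*\in[p/2,\infty]$. Put $k=(p+1)/2$.

When $V=A\Lambda$, the prior density of $\kappa$ is $(2\pi\kappa)^{-1/2}q_A(\kappa)$, where
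$$q_A(\kappa)=A^{1/2}(1-\kappa)^{-3/2}\exp\Big\{-\frac{A\kappa}{2(1-\kappa)}\Big\}.$$
The posterior density is then proportional to $\kappa^{k-1}q_A(\kappa)e^{-w\kappa}$.

*Case $w_*<\infty$.* By weak convergence, $\Phi$ tends to its value for $V=A\Lambda$ at $w_*$. For that prior we argue as in [6]. The function
$$\psi=-\frac{\kappa q_A'}{q_A}=\frac\kappa{2(1-\kappa)}\Big(\frac A{1-\kappa}-3\Big)$$
is positive and increasing. Integration by parts and Chebyshev's association inequality give
$$M_1=k-\mathbb E_y\psi<k,\qquad M_2=(k+1)M_1-\mathbb E_y[Z\psi]\le M_1(M_1+1).$$
So the limit of $\Phi$ is at most $M_1(M_1+2-p)<0$, a contradiction.

*Case $w_*=\infty$.* Uniformly in $n$ and $0<\kappa\le1/2$,
$$\frac{\mathbb E\,q_{A_n}(\kappa)}{\mathbb EA_n^{1/2}}=1-g_n\kappa+O(\kappa^2),\qquad g_n=\frac12\Big(\frac{\mathbb EA_n^{3/2}}{\mathbb EA_n^{1/2}}-3\Big)\to\frac{A-3}2>0.$$
The region $\kappa>1/2$, including the atom, contributes terms that are exponentially small in $w$. Evaluating the gamma integrals gives
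$$M_1=k\Big(1-\frac{g_n}w\Big)+O(w^{-2}),\qquad M_2=k(k+1)\Big(1-\frac{2g_n}w\Big)+O(w^{-2}).$$
By (S4),
$$\Phi=k\Big(\frac{5-p}2-\frac{5g_n}w\Big)+O(w^{-2}).$$
This is eventually negative, again a contradiction. ∎

### S3.5 Proof of Theorem 3.3

Put $A=(B+1)\sigma^2>1$ and $k=(p-1)/2$, so that $B/2\le k-1$. Given $V>0$, we have $V/A\sim\operatorname{BetaPrime}(1/2,a)$. The posterior density of $\kappa$ is therefore proportional to
$$\kappa^{k-1}(1-\kappa)^{-1/2}q(\kappa)e^{-w\kappa},\qquad q(\kappa)=\Big(\frac{A\kappa}{1+(A-1)\kappa}\Big)^{B/2}.$$
The function $\psi=\kappa q'/q=(B/2)/\{1+(A-1)\kappa\}$ is decreasing. Integrating the derivative of $Z^j\kappa^k(1-\kappa)^{1/2}q(\kappa)e^{-w\kappa}$ gives
$$\mathbb E_y\big[Z^j\{(1-\kappa)(k+j+\psi-Z)-\kappa/2\}\big]=0,\qquad j=0,1.\tag{S10}$$

*Step 1: large $w$.* For $w\ge2$, the density of $Z$ on $(0,w)$ is proportional to
$$z^{k-1}(1-z/w)^{-1/2}e^{-z}\,\frac{q(z/w)}{q(1/w)}.$$
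The last ratio is at most $1+z^{B/2}$, and it is at least $1$ for $z\ge1$. So each moment of $Z$ is bounded and $\mathbb P_y(Z\ge1)\ge c$, uniformly in $w\ge2$ and $A>1$. By (S10) and Chebyshev's association inequality,
$$M_1=k+\mathbb E_y\psi+O(1/w),\qquad M_2\le(k+1+\mathbb E_y\psi)M_1+O(1/w).$$
Consequently,
$$\Phi\le-M_1\mathbb E_y[k-1-\psi]+\frac Cw\le-c\,\frac{A-1}{w+A-1}+\frac Cw.$$
This is negative when both $w$ and $A$ exceed some constant $w_0$.

*Step 2: bounded $w$.* As $A\to\infty$, $\Phi$ converges uniformly on $[p/2,w_0]$ to the function $\Phi_\infty$ obtained by setting $q\equiv1$. It remains to show that $\Phi_\infty(w)<0$ for all $w>0$.

For this limiting posterior, let $\rho(w)=\mathbb E_y(1-\kappa)$. Then $\rho(0)=1/p$ and $\rho'=\operatorname{Var}_y\kappa>0$. Identity (S10), with $j=0$ and $\psi=0$, gives $M_2=pM_1/2+w(M_1-k)$. Since $M_1=w(1-\rho)$, it follows that
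$$\Phi_\infty=-wH,\qquad H:=2k-w(1-\rho^2),$$
and
$$w\rho'=w\rho(1-\rho)-g,\qquad g:=(p\rho-1)/2>0.\tag{S11}$$

Put $f=w\rho'/(1-\rho)=w\rho-g/(1-\rho)$. Differentiating and using (S11) gives $w(g-f)'=P(\rho,f)$, where
$$P(\rho,f)=\frac p2(1-\rho)f-(1-f)\Big(f+\frac g{1-\rho}\Big)-\frac{f(f-1/2)}\rho.$$
This is a polynomial in $f$. Since $p\ge5$,
$$P(\rho,g)=\frac g{\rho(1-\rho)}\Big\{(1-2\rho)^2+\frac{p-5}2\rho^2\Big\}\ge0.$$
Hence $(g-f)'\ge b(w)(g-f)$ for some continuous function $b$ on $(0,\infty)$. As $w\downarrow0$, we have $g/f\to(p-1)/2>1$. Grönwall's inequality now gives $f<g$ for all $w>0$.

Finally, $g=k\rho-(1-\rho)/2<k\rho$. Another use of (S11) yields
$$H'+2\rho H=2(1-\rho)(k\rho-f)>0.$$
Since $H(0)=2k>0$, the function $H$ stays positive, and $\Phi_\infty<0$. ∎

### S3.6 Proof of Proposition 3.4

The variances $V_\varepsilon$ converge almost surely to $V_0$. So $D_\varepsilon\to D_0\le0$ locally uniformly. The bound $|D_\varepsilon|\le2r^2+2p$ gives pointwise convergence of the risks.

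Fix $\eta\in(0,1)$ and a small $s_0>0$, and let $\varepsilon\le s_0$. In the notation of (S1), consider the event that units $2,\dots,n$ are inactive at the query and that the first unit satisfies
$$s^2\in[s_0,2s_0],\qquad G\in[g,g+1],\qquad g=C_1\sqrt{s_0r/\eta}.$$
For a suitable $C_1$ independent of $s_0$, and for all large $r$, this event implies $4r/\eta\le1+V_\varepsilon\le r^2$. Its probability is at least $c(s_0)e^{-g^2}$. If $s_0$ is small enough, this exceeds $e^{-\eta r/8}$ for large $r$.

Thus $\mathbb E[\kappa^{p/2}e^{-\kappa r^2/2}]\ge r^{-p}e^{-\eta r/4}$, and so $\mathbb P_y(\kappa>\eta/r)\le r^pe^{-\eta r/4}$. For large $r$, uniformly in $\varepsilon\le s_0$,
$$D_\varepsilon\le2r^2\mathbb E_y\kappa^2\le2\eta^2+2r^{p+2}e^{-\eta r/4}.$$
Since $\eta$ is arbitrary, $\limsup_{\varepsilon\downarrow0}\sup_yD_\varepsilon(y)\le0$. Every rule has maximum risk at least $p$, so the claim follows. ∎

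## S4 Proofs of Section 4

### S4.1 Proof of Theorem 4.1

Let $m(\cdot\,;v)$ be the marginal density at noise variance $v$, and put $v_w=v_xv_y/(v_x+v_y)$. By [8, Theorem 1(ii)], the Bayes predictive density is minimax if $m(\cdot\,;v)$ is finite and has a superharmonic square root for every $v\in[v_w,v_x]$.

Our priors are proper, so these marginals are finite. Up to a dilation and a constant factor, $m(\cdot\,;v)$ is the unit-noise marginal of the network with $\sigma^2$ replaced by $\sigma^2/v$. Theorems 3.1–3.3 apply simultaneously to all these scales, after the stated changes of constants. This proves minimaxity.

The Bayes risk is then finite. By strict convexity of the loss, its minimizer is unique almost everywhere, which gives admissibility. ∎
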